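# SUFFICIENT OPTIMALITY CONDITIONS WITH ONE POLYNOMIAL MULTIPLIER FOR DISCRETE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study the problem

$$(\mathrm I)\quad\begin{cases}\text{minimize } \varphi(x)=\max\limits_{i\in[0:N]}f_i(x),\\ \text{subject to } F(x)\in K,\ x\in C.\end{cases}$$

Here $X,Y$ are real Banach spaces, $F:X\to Y$, $K\subset Y$ is a closed convex cone and $C\subset X$ is closed and convex. The data are continuously differentiable near a feasible point $\bar x$ and twice Fréchet differentiable at $\bar x$.

Luu [1, Theorem 3.1], in the line of Maurer and Zowe [2], proved that a regular point is a strict local minimum if one multiplier for the constraints makes the second-order terms coercive on the linearizing cone. His proof gives quadratic growth, but quadratic growth does not imply his hypothesis. The known remedy is to let the multiplier change with the critical direction [3]–[7]. For large classes of problems this characterizes the growth condition (3.1) below, which is the weakest second-order sufficient condition for twice differentiable data [8]. However, one then has a nonconvex inequality to check over all directions, and no longer one multiplier to exhibit.

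A constant multiplier is known to be enough in special cases, which rest on Yuan's lemma for two quadratic forms [9], [10]. A substitute for three or more forms is asked for in [11]. In finite dimensions Putinar's theorem [12] supplies polynomial multipliers. The degree bounds known to us [13], [14] grow with the number of variables and give nothing in infinite dimensions.

We show that one polynomial multiplier is enough, with a degree independent of the dimension. Let $C=X$, and let the constraints be an equation with surjective derivative and a conic constraint in $\mathbf R^m$ which is active at the vertex. This covers finitely many inequalities. Then, in any Banach space, (3.1) holds **if and only if** one polynomial multiplier satisfies an identity with finitely many terms (Theorem 4.1). Its degree may be $2d$ for any integer

$$d\ge 25\,\delta^{-2}\log\big(4(N+1+m)\big),$$

where $\delta$ is the relative margin by which the directionwise condition holds. For fixed $\delta$ the logarithmic order is optimal (Theorem 4.2). Thus the new condition is equivalent to the directionwise one; what is new is the certificate and its degree. For arbitrary $K$ and $C$ we prove sufficiency. We prove existence of the certificate only in Hilbert space, from the directionwise condition and a Legendre-type assumption.

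Section 2 contains the underlying theorem on quadratic forms, Section 3 treats Problem (I), and Section 4 gives the characterization and the lower bound. Three devices in Section 2 are borrowed. Reweighting a positive functional by powers of a linear form is used in [15]. Selecting that form by maximizing a moment appears, as we recall it, in [16]. Rounding by random signs is used in [17].

## 2. POSITIVITY OF A MAXIMUM OF QUADRATIC FORMS

In this section $H\neq\{0\}$ is a real Hilbert space with norm $|\cdot|$. A *form* is a continuous quadratic form. We identify it with a symmetric operator and use the operator norm. Put $e(h)=|h|^2$ and $\ell_v(h)=\langle v,h\rangle$, and write $\operatorname{aco}$ for the absolutely convex hull.

DEFINITION. $W_d$ is the convex cone generated by the polynomials $\ell_v^{2s}e^{d-s}$, where $v\in H$ and $0\le s\le d$. Its elements are called *weights*.

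THEOREM 2.1. *Let $a_1,\dots,a_n$ be forms and $l_1,\dots,l_n$ linear functionals on $H$, all of norm at most $1$. Let $\mathcal A\subset\operatorname{aco}\{a_i\}$ and $\mathcal B\subset\operatorname{aco}\{l_i\}$. Suppose that, for some $\delta>0$,*

$$\sup\{p(h)\mid p\in\mathcal A\cup\mathcal B\}\ge\delta\quad\text{whenever } |h|=1. \tag{2.1}$$

*Then for every integer $d\ge25\delta^{-2}\log(4n)$ there is an identity with finitely many terms*

$$\sum_j w_jq_j=e^{d+1}+\sum_k u_kr_k, \tag{2.2}$$

*where $w_j,u_k\in W_d$, $q_j\in\mathcal A$, and each $r_k$ is a nonnegative form or a product $bb'$ with $b,b'\in\mathcal B$.*

*Proof.* Assuming that no such identity exists, we construct a unit vector violating (2.1).

*Step 1. A separating functional.* Let $\mathcal V$ be the span of the products $wq$, with $w\in W_d$ and $q$ any form. Let $\mathcal P\subset\mathcal V$ be the convex cone generated by the products $wr$, with $r$ as in the statement, and $-wq$, with $q\in\mathcal A$. Our assumption says that $-e^{d+1}\notin\mathcal P$.

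For $|v|=1$ and $w=\ell_v^{2s}e^{d-s}$ we have

$$e^{d+1}-we=\sum_{t=0}^{s-1}\ell_v^{2t}e^{d-t}(e-\ell_v^2)\in\mathcal P,\qquad w(\|q\|e\pm q)\in\mathcal P.$$

Hence

$$\|q\|e^{d+1}\pm wq\in\mathcal P\quad\text{for every form } q. \tag{2.3}$$

It follows that $f\mapsto\inf\{c\mid ce^{d+1}-f\in\mathcal P\}$ is finite and sublinear on $\mathcal V$. By the Hahn–Banach theorem it has a linear minorant $J$. Then $J(e^{d+1})=1$ and $J\ge0$ on $\mathcal P$.

*Step 2. Choice of a weight.* We claim that there are a unit vector $v$ and a weight $w$ with $J(we)>0$ such that $\omega(q)=J(wq)/J(we)$ satisfies

$$\omega(\ell_u^2)\le\frac1{2d}\quad\text{for all unit vectors } u\perp v. \tag{2.4}$$

For $0\le s\le d+1$ put $P_s(v)=J(\ell_v^{2s}e^{d+1-s})$. By (2.3), $0\le P_s(v)\le|v|^{2s}$. The function $t\mapsto P_s(v+tu)$ is a polynomial of degree at most $2s$. For $s\ge1$ its coefficient of $t^2$ is

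$$s(2s-1)\,J(\ell_v^{2s-2}\ell_u^2\,e^{d+1-s}). \tag{2.5}$$

Since $P_0=1$, there is a largest $s$ with $P_s\not\equiv0$.

If $s\le d$, take a unit vector $v$ with $P_s(v)>0$ and put $w=\ell_v^{2s}e^{d-s}$. As $P_{s+1}\equiv0$, formula (2.5) gives $\omega(\ell_u^2)=0$ for all $u$.

If $s=d+1$, let $\mu>0$ be the supremum of $P_s$ on the unit sphere. For small $t>0$ choose a unit vector $v$ with $P_s(v)\ge\mu-t^4$, and put $w=\ell_v^{2d}$. For every unit vector $u\perp v$,

$$\tfrac12\big(P_s(v+tu)+P_s(v-tu)\big)\le\mu(1+t^2)^s.$$

The polynomial $\tau\mapsto P_s(v+\tau u)$ is bounded by $2^s$ on $[-1,1]$, so its coefficients are bounded in terms of $d$ alone. Expanding and using (2.5), we obtain, uniformly in $u$,

$$J(w\ell_u^2)\le\frac{\mu}{2d+1}+O(t^2).$$

Also $J(we)\ge J(w\ell_v^2)\ge\mu-t^4$. So (2.4) holds for small $t$.

In both cases $\omega$ is linear and $\omega(e)=1$. It is nonnegative on nonnegative forms and on the products $bb'$, and it is nonpositive on $\mathcal A$.

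*Step 3. Approximation by an operator.* Let $\mathcal F$ be the finite family of the forms $a_i$ and $l_il_k$. Fix $\eta>0$ and put $\kappa=\frac1{2d}+\eta$. We construct a positive operator $\rho$ of trace $1$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$, such that

$$\theta_2\le\kappa,\qquad|\operatorname{tr}(\rho q)-\omega(q)|\le\eta\quad(q\in\mathcal F). \tag{2.6}$$

Define a positive operator $\rho_0$ by $\langle\rho_0u,u'\rangle=\omega(\ell_u\ell_{u'})$. Then $\omega(q)=\operatorname{tr}(\rho_0q)$ for $q$ of finite rank, and $\operatorname{tr}\rho_0\le1$. If $q\ge0$ and $\Pi$ is an orthogonal projection of finite rank, then $q\ge q^{1/2}\Pi q^{1/2}$. Applying $\omega$ and taking the supremum over $\Pi$ gives $\omega(q)\ge\operatorname{tr}(\rho_0q)$. Thus $\omega_1(q)=\omega(q)-\operatorname{tr}(\rho_0q)$ is a positive functional vanishing on forms of finite rank.

Put $\tau=\omega_1(e)$. If $\tau=0$, then $\omega_1=0$ and we take $\rho=\rho_0$. Otherwise $H$ is infinite-dimensional. Let $H'$ be a closed subspace of finite codimension. A form differs from its compression to $H'$ by a form of finite rank, so

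$$\omega_1(q)\le\tau\sup\{q(h)\mid h\in H',\ |h|=1\}.$$

By separation in $\mathbf R^{\mathcal F}$, the vector $(\omega_1(q)/\tau)_{q\in\mathcal F}$ lies in the closed convex hull of the vectors $(q(h))_{q\in\mathcal F}$, with $h\in H'$ and $|h|=1$. Hence some positive operator of finite rank and trace $\tau$, with range in $H'$, represents $\omega_1$ on $\mathcal F$ to within $\eta$.

Choose successively at least $1/\eta$ such operators with mutually orthogonal ranges. Their average $\rho_1$ has norm at most $\eta$. Take $\rho=\rho_0+\rho_1$. In either case (2.4) and the min–max principle give $\theta_2\le\kappa$, so (2.6) holds.

*Step 4. Random signs.* Let $\xi_j$ be orthonormal eigenvectors of $\rho$ corresponding to the nonzero $\theta_j$. For $b,b'\in\mathcal B$, (2.6) and Bessel's inequality give

$$-\eta\le\operatorname{tr}(\rho\,bb')\le\theta_1b(\xi_1)b'(\xi_1)+\kappa.$$

Put $\beta=\sqrt{\kappa+\eta}$. The numbers $\sqrt{\theta_1}\,b(\xi_1)$ cannot include both one above $\beta$ and one below $-\beta$. Changing the sign of $\xi_1$ if necessary, we get

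$$\sqrt{\theta_1}\,b(\xi_1)\le\beta\quad(b\in\mathcal B). \tag{2.7}$$

Let $\varepsilon_1=1$, and let $\varepsilon_2,\varepsilon_3,\dots$ be independent uniform signs. Then $x=\sum_j\varepsilon_j\sqrt{\theta_j}\,\xi_j$ is a unit vector. Put

$$\Delta_i=a_i(x)-\operatorname{tr}(\rho a_i),\qquad\Gamma_i=l_i(x)-\sqrt{\theta_1}\,l_i(\xi_1).$$

We claim that for all real $t$

$$\mathbb E\exp(t\Delta_i)\le\exp(8\kappa t^2),\qquad\mathbb E\exp(t\Gamma_i)\le\exp(8\kappa t^2). \tag{2.8}$$

By bounded convergence it suffices to treat finite partial sums. Recall that $\mathbb E\exp(\sum c_j\varepsilon_j)\le\exp(\frac12\sum c_j^2)$ for independent uniform signs. This gives the second estimate.

For the first, let $I$ be a random set containing each index independently with probability $1/2$, and let $x_I$ be the corresponding part of $x$. Then

$$\Delta_i=4\,\mathbb E_I\langle a_ix_I,x_{I^c}\rangle.$$

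By Jensen's inequality it suffices to estimate $\mathbb E\exp(4t\langle a_ix_I,x_{I^c}\rangle)$ for fixed $I$. By symmetry we may assume $1\in I$. Conditionally on $x_I$, the inner product is a sum of independent signs whose squared coefficients add up to at most $\theta_2|a_ix_I|^2\le\kappa$. This proves (2.8).

Let $U$ be the maximum of the $4n$ variables $\pm\Delta_i,\pm\Gamma_i$. By (2.8), $\exp(t\,\mathbb EU)\le4n\exp(8\kappa t^2)$ for $t>0$. Optimizing in $t$, we find a choice of signs with

$$U\le\gamma:=4\sqrt{2\kappa\log(4n)}.$$

For this choice, (2.6) and (2.7) yield

$$q(x)\le\eta+\gamma\quad(q\in\mathcal A),\qquad b(x)\le\beta+\gamma\quad(b\in\mathcal B).$$

As $\eta\to0$, we have $\gamma\to4\sqrt{\log(4n)/d}\le4\delta/5$ and $\beta\to(2d)^{-1/2}<\delta/5$. For small $\eta$ this contradicts (2.1). ∎

## 3. SECOND-ORDER SUFFICIENT OPTIMALITY CONDITIONS

Let $R=\{i\mid f_i(\bar x)=\varphi(\bar x)\}$. Give $Z=\mathbf R^R\times Y\times X$ the maximum norm, and put

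$$\Phi(x)=\big((f_i(x)-\varphi(\bar x))_{i\in R},\,F(x),\,x\big),\qquad S=\mathbf R^R_-\times K\times C,$$

$$A=\Phi'(\bar x),\qquad Q(h)=\tfrac12\Phi''(\bar x)(h,h).$$

The growth condition we consider is that, for some $c>0$,

$$\operatorname{dist}(\Phi(x),S)\ge c\|x-\bar x\|^2\quad\text{for all } x \text{ near } \bar x. \tag{3.1}$$

It implies $\varphi(x)\ge\varphi(\bar x)+c\|x-\bar x\|^2$ for feasible $x$ near $\bar x$. At a regular point the two properties are equivalent, up to the value of $c$, by Robinson's error bound (see [4], [8]).

Let $T$ and $\mathcal N$ be the tangent and normal cones to $S$ at $\Phi(\bar x)$. For $\zeta\in\mathcal N$ write $b_\zeta(h)=\langle\zeta,Ah\rangle$. A *multiplier* is an element $\lambda\in\mathcal N$ with $A^*\lambda=0$. The form $q_\lambda(h)=\langle\lambda,Q(h)\rangle$ is half the Hessian of its Lagrangian.

Let $E\subset X$ be a closed subspace such that $\operatorname{dist}(h,E)\le c_0\operatorname{dist}(Ah,T)$ for some $c_0$ and all $h\in X$. The choice $E=X$ is always admissible.

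DEFINITION. A *multiplier of order $d$* is a continuous homogeneous polynomial map $\Lambda:E\to Z^*$ of degree $2d$ all of whose values are multipliers.

THEOREM 3.1. *Suppose that $E$ has an equivalent Hilbert norm $|\cdot|$, and that a multiplier $\Lambda$ of order $d$ satisfies*

$$\langle\Lambda(h),Q(h)\rangle=|h|^{2d+2}+\sum_ku_k(h)r_k(h)\quad(h\in E). \tag{3.2}$$

*Here the sum is finite, $u_k\in W_d$, and each $r_k$ is a nonnegative form on $E$ or a product $b_\zeta b_{\zeta'}$ with $\zeta,\zeta'\in\mathcal N$. Then (3.1) holds. In particular, $\bar x$ solves Problem (I) locally and strictly.*

*Proof.* Otherwise there are $t_\nu\downarrow0$ and unit vectors $h_\nu$ with $\operatorname{dist}(\Phi(\bar x+t_\nu h_\nu),S)=o(t_\nu^2)$. Then $\operatorname{dist}(Ah_\nu,T)\to0$, so there are $h'_\nu\in E$ with $\|h_\nu-h'_\nu\|\to0$. By Taylor's formula,

$$t_\nu\langle\zeta,Ah_\nu\rangle+t_\nu^2\langle\zeta,Q(h_\nu)\rangle\le\|\zeta\|\,o(t_\nu^2),$$

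uniformly in $\zeta\in\mathcal N$.

For fixed $\zeta$ this gives $\limsup b_\zeta(h'_\nu)\le0$. These sequences are bounded, so $\liminf r_k(h'_\nu)\ge0$ for every $k$. Hence the right side of (3.2) at $h'_\nu$ has a positive lower limit.

On the other hand, taking for $\zeta$ the bounded multipliers $\Lambda(h'_\nu)$ shows that the left side has a nonpositive upper limit. This is a contradiction. ∎

No regularity was used. The next result shows that (3.2) is available for arbitrary $K$ and $C$ under the usual Legendre-type assumptions.

THEOREM 3.2. *Let $E=X\neq\{0\}$ be a Hilbert space. Assume that*

*a) for every multiplier $\lambda$, the form $q_\lambda$ is the sum of a nonnegative form and a compact form, and for some multiplier $\lambda_0$ the first summand can be chosen coercive;*

*b) for every $h\ne0$ with $Ah\in T$, some multiplier $\lambda$ has $q_\lambda(h)>0$.*

*Then, for some $d$, (3.2) is satisfied by a finite sum $\Lambda=\sum w_j\lambda_j$, with $w_j\in W_d$ and constant multipliers $\lambda_j$.*

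*Proof.* Write $q_{\lambda_0}=p-k$, where $p\ge ce$, $c>0$, and $k$ is compact. The set

$$\Omega=\{h\mid |h|\le1,\ k(h)\ge c/2\}$$

is weakly compact and does not contain $0$. By a), the sets $\{q_\lambda>\varepsilon\}$ and $\{b_\zeta>\varepsilon\}$, with $\varepsilon>0$, are relatively weakly open in the unit ball. By b) they cover $\Omega$. Select a finite subcover.

Unit vectors outside $\Omega$ satisfy $q_{\lambda_0}(h)>c/2$. After scaling, we therefore have finite families of forms $q_\lambda$ and functionals $b_\zeta$ satisfying (2.1). Now apply Theorem 2.1. ∎

## 4. CASE $C=X$ AND $K=\{0\}\times K_1$

We turn to the problem

$$(\mathrm{II})\quad\begin{cases}\text{minimize }\max\limits_{i\in[0:N]}f_i(x),\\ \text{subject to } F(x)=0,\ G(x)\in K_1,\end{cases}$$

where $F$ maps into a Banach space $Y_1$ and $K_1\subset\mathbf R^m$ is a closed convex cone. Throughout this section we assume

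$$F'(\bar x)X=Y_1,\qquad G(\bar x)=0,\qquad E:=\ker F'(\bar x)\neq\{0\}. \tag{4.1}$$

For $K_1=\mathbf R^m_-$, which is Problem (IV) of [1], the condition $G(\bar x)=0$ is arranged by discarding inactive constraints. For semidefinite constraints it is arranged by the usual cone reduction [4]. By the open mapping theorem, $E$ is admissible in the sense of Section 3.

Let $g_1,\dots,g_n$ be the functions $f_i-\varphi(\bar x)$, $i\in R$, followed by the components of $G$. Thus $n\le N+1+m$. Put $S_1=\mathbf R^R_-\times K_1$, and give $\mathbf R^n$ the maximum norm. Let $l=(l_1,\dots,l_n)$ be the restriction of $g'(\bar x)$ to $E$.

If $\sum\alpha_il_i=0$, there is a unique $y^*\in Y_1^*$ with $\sum\alpha_ig_i'(\bar x)+F'(\bar x)^*y^*=0$. Extend the map $\alpha\mapsto y^*$ linearly to $\mathbf R^n$, writing it as $\sum\alpha_iy_i^*$. Put

$$\tilde g_i=g_i+\langle y_i^*,F\rangle,\qquad a_i(h)=\tfrac12\tilde g_i''(\bar x)(h,h)\quad(h\in E),\qquad a=(a_1,\dots,a_n).$$

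The subspaces $\tilde g'(\bar x)X$ and $l(E)$ have the same annihilator, so they coincide.

Let $D$ be the closure of $S_1+l(E)$. The multipliers correspond to the elements $\alpha$ of the polar cone $D^\circ$, and their forms on $E$ are $\langle\alpha,a(\cdot)\rangle$. Define

$$\psi(h)=\max\{\operatorname{dist}(a(h),D),\ \operatorname{dist}(l(h),S_1)\}.$$

The directionwise condition of [3], [4] says that $\psi$ is bounded away from zero on the unit sphere of $E$. Given an equivalent Hilbert norm $|\cdot|$ on $E$, its *relative margin* is

$$\delta=\frac{\inf_{|h|=1}\psi(h)}{\max_i\max\{\|a_i\|,\|l_i\|\}},$$

where the norms of $a_i,l_i$ are taken with respect to $|\cdot|$.

THEOREM 4.1. *Let $X$ be a Banach space and assume (4.1). The following are equivalent:*

*a) the growth condition (3.1) holds;*

*b) $E$ has an equivalent Hilbert norm, and a multiplier of some order satisfies (3.2).*

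*If a) holds, then $\delta>0$ for every equivalent Hilbert norm on $E$. Moreover, for every integer*

$$d\ge25\,\delta^{-2}\log(4n),$$

*(3.2) is satisfied by a finite sum $\Lambda=\sum w_j\lambda_j$, with $w_j\in W_d$ and constant multipliers $\lambda_j$.*

*Proof.* Theorem 3.1 shows that b) implies a). Assume a).

*Step 1.* We recall why $\delta_0:=\inf\{\psi(h)\mid h\in E,\ \|h\|=1\}$ is positive (compare [3]). Otherwise there are unit vectors $h_\nu\in E$ with

$$l(h_\nu)\to B\in S_1\cap l(E),\qquad a(h_\nu)\to V\in D.$$

Since $l$ has finite rank, we can alter $h_\nu$ by vectors tending to zero so that $l(h_\nu)=B$.

Given $\varepsilon>0$, choose $w\in E$ with $\operatorname{dist}(V+l(w),S_1)<\varepsilon$. Choose $h=h_\nu$ with $\|h\|\ge1/2$ and $\|a(h)-V\|<\varepsilon$. Because $\tilde g'(\bar x)X=l(E)$, there is $z\in X$ with

$$F'(\bar x)z=-\tfrac12F''(\bar x)(h,h),\qquad\tilde g'(\bar x)z=0.$$

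For $x_t=\bar x+th+t^2(w+z)$ we have

$$F(x_t)=o(t^2),\qquad g(x_t)=tB+t^2\big(l(w)+a(h)\big)+o(t^2).$$

Thus $\operatorname{dist}(\Phi(x_t),S)\le2\varepsilon t^2+o(t^2)$. This contradicts (3.1) when $\varepsilon<c/8$.

*Step 2.* We show that $E$ has an equivalent Hilbert norm. The argument is the one behind the convexity of the essential numerical range [18]. We may assume $\dim E=\infty$. On $E_0=\ker l$, Step 1 gives

$$\operatorname{dist}(a(h),D)\ge\delta_0\|h\|^2. \tag{4.2}$$

For each closed subspace $E'\subset E_0$ of finite codimension, let $\Sigma(E')$ be the closure of the image of its unit sphere under $a$. These sets are compact, nonempty and directed downwards. So their intersection $\Sigma$ is compact and nonempty.

Suppose that a convex combination $\sum_s\theta_s\sigma_s$ of points of $\Sigma$ lies in $D$, with $\theta_1>0$. Given $\varepsilon>0$, choose successively unit vectors $h_s\in E_0$ such that:

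- $\|a(h_s)-\sigma_s\|<\varepsilon$;
- $h_s$ is orthogonal to the preceding vectors for each of the forms $a_i$;
- for $s>1$, $h_s$ is annihilated by a fixed norming functional of $h_1$.

This is possible because the last two requirements define a subspace of finite codimension. The vector $h=\sum\sqrt{\theta_s}\,h_s$ has $\|h\|^2\ge\theta_1$ and $\operatorname{dist}(a(h),D)\le\varepsilon$. For small $\varepsilon$ this contradicts (4.2).

Hence $\operatorname{conv}\Sigma$ misses $D$, and some $\alpha\in D^\circ$ is strictly positive on $\Sigma$. By compactness it is strictly positive on some $\Sigma(E')$. The form $\langle\alpha,a(\cdot)\rangle$ is then coercive on $E'$. So $E'$, and with it $E$, has an equivalent Hilbert norm.

*Step 3.* Fix any such norm. Step 1 gives $\delta>0$. Put

$$\mathcal A=\{\langle\alpha,a(\cdot)\rangle\mid\alpha\in D^\circ,\ \|\alpha\|_1\le1\},\qquad\mathcal B=\{\langle\alpha,l(\cdot)\rangle\mid\alpha\in S_1^\circ,\ \|\alpha\|_1\le1\}.$$

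By the dual formula for the distance to a convex cone, $\psi$ is the supremum of the functions in $\mathcal A\cup\mathcal B$. Divide these functions, and the $a_i,l_i$, by the denominator in the definition of $\delta$. Theorem 2.1 now applies.

The elements of $\mathcal A$ are forms $q_\lambda$, and those of $\mathcal B$ are functionals $b_\zeta$, restricted to $E$. After absorbing constants into the weights, (2.2) becomes (3.2). ∎

For inequality constraints the statement takes the following form.

COROLLARY 4.1. *Let $K_1=\mathbf R^m_-$, assume (4.1), and let $E$ carry an equivalent Hilbert norm. Then (3.1) holds if and only if, for some $d$, there are $\Lambda_i,u_{ik}\in W_d$ and a finite sum $s$ of products of weights with nonnegative forms such that, for all $h\in E$,*

$$\sum_i\Lambda_i(h)\,l_i=0,\qquad\sum_i\Lambda_i(h)a_i(h)=|h|^{2d+2}+s(h)+\sum_{i,k}u_{ik}(h)l_i(h)l_k(h). \tag{4.3}$$

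*In that case every integer $d\ge25\delta^{-2}\log(4n)$ will do.*

*Proof.* Here $S_1^\circ=\mathbf R^n_+$. So the corresponding coordinates of $\sum w_j\lambda_j$ are weights, and each product $b_\zeta b_{\zeta'}$ is a nonnegative combination of the $l_il_k$ on $E$. Conversely, (4.3) is an instance of (3.2). ∎

*Remark.* If $\dim E=\nu<\infty$, one may allow arbitrary sums of squares for $\Lambda_i$, $u_{ik}$ and $s$; the proof of Theorem 3.1 is unchanged. Then (4.3) is one semidefinite feasibility problem, with $O(n^2)$ blocks of size at most $\binom{\nu+d}{d+1}$.

The hypotheses of [1, Theorem 3.1] give quadratic growth at a regular point. Under (4.1) they therefore imply condition b) of Theorem 4.1. The converse fails already for $d=1$.

*Example.* Let $v_1,v_2,v_3\in\mathbf R^2$ be unit vectors at angles $0,\pi/3,2\pi/3$. Minimize $y$ over $h=(x,y)\in\mathbf R^2\times\mathbf R$ subject to

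$$a_j(x):=\langle v_j,x\rangle^2-\tfrac23|x|^2\le y\qquad(j=1,2,3).$$

The origin is regular, and its linearizing cone contains the plane $y=0$. Every nontrivial nonnegative combination of the $a_j$ has negative trace. So the theorem of [1] does not apply.

Give the objective the index $0$, so that $a_0=0$, $l_0=y$ and $l_j=-y$. Put $\Lambda_j=8\langle v_j,x\rangle^2$ and $\Lambda_0=\Lambda_1+\Lambda_2+\Lambda_3$. Since $\sum\langle v_j,x\rangle^2=\frac32|x|^2$ and $\sum\langle v_j,x\rangle^4=\frac98|x|^4$, we get

$$\sum_j\Lambda_ja_j=|x|^4=|h|^4+(2|x|^2+y^2)\,l_0l_1.$$

This is (4.3) with $d=1$.

Finally, the order $\log n$ cannot be lowered, even if arbitrary sums of squares are allowed.

THEOREM 4.2. *There is $c>0$ with the following property. For arbitrarily large $N$ there are quadratic forms $f_0,\dots,f_N$ on a Euclidean space such that the unconstrained minimax problem has $\delta\ge1/60$ at the origin, while no identity*

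$$\sum_i\Lambda_if_i=|h|^{2d+2}+s, \tag{4.4}$$

*with $\Lambda_i$ and $s$ homogeneous sums of squares of degrees $2d$ and $2d+2$, exists for $d\le c\log N$.*

*Proof.* We use the following theorem of Grigoriev [19] and Schoenebeck [20]. There are $c_1>0$ and an integer $c_2$ such that, for all large $\nu$, some system of $p=c_2\nu$ equations

$$y_iy_jy_k=\sigma_{ijk},\qquad\sigma_{ijk}\in\{\pm1\},$$

in $\nu$ variables has these two properties:

- Every point of $\{\pm1\}^\nu$ violates at least a quarter of the equations.
- There is a linear functional $J$ on the polynomials of degree at most $c_1\nu$ with $J(1)=1$. It is nonnegative on squares, and it vanishes on all multiples, within that degree, of $y_i^2-1$ and of $y_iy_jy_k-\sigma_{ijk}$.

Let $h=(t,y)$, keeping only the variables that occur in the system. All sums below run over the $p$ equations. Use the Euclidean norm

$$|h|^2=t^2+\frac1p\sum(y_i^2+y_j^2+y_k^2).$$

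Take the $N+1=2^{4p}$ forms

$$\frac1p\sum\Big[\pm(y_iy_j-\sigma_{ijk}\,t\,y_k)\pm(y_i^2-t^2)\pm(y_j^2-t^2)\pm(y_k^2-t^2)\Big],$$

with all choices of signs. Each has norm at most $7/2$. Their maximum $\varphi$ is obtained by taking the absolute value of every term, so

$$\varphi(h)\ge|h|^2-4t^2.$$

Since $\varphi$ is even, we may assume $t\ge0$. Consider the point $\operatorname{sign}y$, with $\operatorname{sign}0=1$. For an equation that it violates,

$$|y_iy_j-\sigma_{ijk}ty_k|\ge|y_iy_j|\ge t^2-|y_i^2-t^2|-|y_j^2-t^2|.$$

Hence $\varphi(h)\ge t^2/4$. Combining the two estimates gives $\varphi(h)\ge|h|^2/17$, and therefore $\delta\ge2/119>1/60$.

Suppose that (4.4) holds with $2d+4\le c_1\nu$. Set $t=1$ and apply $J$. Because

$$y_iy_j-\sigma_{ijk}y_k=y_k(y_iy_jy_k-\sigma_{ijk})-y_iy_j(y_k^2-1),$$

the left side gives $0$. The right side gives at least $4^{d+1}$. Thus $2d+4>c_1\nu$ whenever (4.4) holds. As $\log N<4c_2\nu\log2$, the assertion follows. ∎

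We do not know whether the factor $\delta^{-2}$ in Theorem 4.1 is optimal.

## REFERENCES

[1] D. V. Luu, *Sufficient optimality conditions for discrete minimax problems in the presence of constraints in Banach spaces*, Acta Math. Vietnam. 15, No. 2 (1990).

[2] H. Maurer and J. Zowe, *First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Math. Programming 16, 98–110 (1979).

[3] A. D. Ioffe, *Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality*, SIAM J. Control Optim. 17, 266–288 (1979).

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York 2000.

[5] M. V. Dolgopolik, *A unified study of necessary and sufficient optimality conditions for minimax and Chebyshev problems with cone constraints*, arXiv:2003.01759.

[6] G. Wachsmuth, *No-gap second-order conditions under n-polyhedric constraints and finitely many nonlinear constraints*, arXiv:1902.07750.

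[7] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang and J. Zhou, *Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems*, arXiv:2203.10015.

[8] H. Gfrerer, *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, arXiv:1611.08257.

[9] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming 47, 53–63 (1990).

[10] G. Haeser, *An extension of Yuan's lemma and its applications in optimization*, J. Optim. Theory Appl. 174, 641–649 (2017).

[11] J.-B. Hiriart-Urruty, *Potpourri of conjectures and open questions in nonlinear analysis and optimization*, SIAM Review 49, 255–273 (2007).

[12] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana Univ. Math. J. 42, 969–984 (1993).

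[13] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Programming 190, 331–360 (2021).

[14] L. Baldi and B. Mourrain, *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Programming 200, 71–103 (2023).

[15] B. Barak, P. K. Kothari and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, Proc. 49th ACM STOC (2017).

[16] F. G. Jeronimo, P. Wu and H. Xu, *An argmax principle for sum-of-squares relaxations on the sphere*, preprint (cited from memory).

[17] A. Ben-Tal, A. Nemirovski and C. Roos, *Robust solutions of uncertain quadratic and conic-quadratic problems*, SIAM J. Optim. 13, 535–560 (2002).

[18] C.-K. Li and Y.-T. Poon, *The joint essential numerical range of operators: convexity and related results*, Studia Math. 194, 91–104 (2009).

[19] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci. 259, 613–622 (2001).

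[20] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, Proc. 49th IEEE FOCS, 593–602 (2008).
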